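# Testing Whether Data Lie on a Compact Smooth Submanifold With Nearly Optimal Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Many guarantees in machine learning assume that the data lie on a low-dimensional smooth manifold. Much is known about estimating such a manifold, but the number of samples needed to test the assumption has remained open. In this paper, we consider an arbitrary distribution on the unit ball of a Hilbert space. The task is to decide whether it is supported on a $d$-dimensional manifold of given volume and reach, or has mean squared distance more than $\varepsilon$ from every manifold of comparable volume and reach. We show that, up to logarithmic factors and independently of the ambient dimension, the sample complexity is $\varepsilon^{-\max\{1,\alpha\}}$, where $\alpha=\frac d4\big(1-\frac1{3\cdot2^{d-1}}\big)$. The previous upper bound had exponent $d/2+2$. The integer $3\cdot2^{d-1}$ is the finiteness number of Whitney's extension problem for functions with bounded second derivatives. As a consequence, for every $d\ge5$, testing takes polynomially fewer samples than fitting the manifold.

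## 1 Introduction

The manifold hypothesis, which asserts that high-dimensional data lie on or near a low-dimensional manifold, underlies many results on regression, dimension reduction, and generative modeling. Fefferman, Mitter, and Narayanan [1] asked how many samples are needed to test it when nothing else is known about the distribution.

We answer this question for the exact form of the hypothesis. Let $P$ be a distribution on the unit ball of a separable Hilbert space $\mathcal H$. Let $\mathcal G(V,\tau)$ be the class of compact $d$-dimensional submanifolds with volume at most $V$ and reach at least $\tau$, and put $\mathcal L(\mathcal M,P)=\mathbb E_{x\sim P}\operatorname{dist}(x,\mathcal M)^2$. From independent samples, we wish to distinguish

$$
\begin{aligned}
H_0&:\ P(\mathcal M)=1\ \text{ for some }\mathcal M\in\mathcal G(V,\tau),\\
H_1&:\ \mathcal L(\mathcal M,P)>\varepsilon\ \text{ for all }\mathcal M\in\mathcal G(AV,\tau/A).
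\end{aligned}\tag{1}
$$

As in [1], the slack $A$ is a constant depending on $d$. The test in [1], which also tolerates some noise under $H_0$, uses $\widetilde O(\varepsilon^{-d/2-2})$ samples for fixed $V$ and $\tau$. To our knowledge, this is the best published bound for (1).

Finding the optimal rate raises three difficulties. **(i)** The natural approach is to fit a manifold and then validate it. Fitting needs order $\varepsilon^{-d/4}$ samples, so a faster test must work on a sample too small to produce an accurate manifold. **(ii)** Such a test has to find small sets of points that contradict $H_0$. For smooth functions, Whitney's extension theory supplies these sets. For manifolds it does not apply directly, since volume is a global constraint and the tangent planes are unknown. **(iii)** A union bound over all possible tangent planes would make the sample size depend on the ambient dimension.

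### 1.1 Contributions

Throughout the paper, we write

$$
\kappa=3\cdot2^{d-1},\qquad \alpha=\frac d4\Big(1-\frac1\kappa\Big),\qquad \nu=\frac V{\tau^d}.\tag{2}
$$

**1)** We prove that a test with one-sided error solves (1) with $\widetilde O\big(\nu/\varepsilon+\nu(\tau^2/\varepsilon)^\alpha\big)$ samples. There is no density assumption on $P$ and no dependence on the dimension of $\mathcal H$.

**2)** We prove that every test, even with two-sided error and any constant slack, needs $\Omega\big(1/\varepsilon+\nu^{1-1/\kappa}(\tau^2/\varepsilon)^\alpha\big)$ samples. This determines the exponent of $1/\varepsilon$ for every $d$.

**3)** We establish a dimension-free finiteness principle for interpolation by manifolds. Once $O(\nu)$ suitable data points are fixed, membership in a manifold is decided, up to constant slack, by conditions on $\kappa$ points at a time.

### 1.2 Related work

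**Testing and estimating manifolds.** Narayanan and Mitter [2] gave dimension-free bounds for least-squares manifold fitting, with a lower bound at constant accuracy. The work [1] refined the upper bound and introduced the testing problem. For noiseless data with a density bounded below, the minimax Hausdorff error of estimation is $(\log n/n)^{2/d}$ [3, 4], and local convex hulls attain it [5]. This rate corresponds to the exponent $d/4$. Our Lemma A.4 combines a variant of these hulls with sample compression [6]. Other work tests the dimension of a support assumed to be a manifold [7], or tests proximity to algebraic varieties with a sample size that grows with the ambient dimension [8].

**Whitney's extension problem.** Shvartsman [9] and Brudnyi and Shvartsman [10] proved that interpolation by functions with Lipschitz gradient is governed by subsets of $\kappa$ points, and that this number is sharp. Bounded linear extension operators were constructed in [11, 12]. Our upper bound uses these theorems. Lemma A.8 is a version of their sharpness result, which we prove in the form we need. The geometric Whitney theorem of [13] constructs a manifold near a set that is close to flat discs, whereas we must interpolate sparse sets exactly.

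**Sample-based property testing.** Comparing testing with learning goes back to [14]. Sample sizes of the form $N^{1-1/q}$ for properties with $q$-point violations appear in [15], and birthday-type lemmas under a vertex cover hypothesis appear in [16]. Lemma A.5 is a weighted statement of this kind, proved by Janson's argument [17].

## 2 Preliminaries

Further notation is collected in Appendix A.1. Constants $c,C,C_0,\dots$ depend only on $d$ unless stated otherwise.

### 2.1 Manifolds of bounded reach and volume

A *manifold* is a nonempty compact $d$-dimensional $C^2$ submanifold of $\mathcal H$ without boundary. It need not be connected. Unlike [1], we do not require it to lie in the unit ball. The reach is the largest radius within which the nearest point of the manifold is unique. We take Federer's characterization [18, Theorem 4.18] as the working definition.

**Definition 2.1 (Reach).** A manifold $\mathcal M$ has reach at least $\tau$ if

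$$
\operatorname{dist}(y-x,T_x\mathcal M)\le\frac{\|y-x\|^2}{2\tau}\qquad\text{for all }x,y\in\mathcal M.\tag{3}
$$

For a $C^2$ map $f$ between Hilbert spaces and a scale $r>0$, define

$$
\|f\|_r=\max\big\{r^{-2}\sup\|f\|,\ r^{-1}\sup\|Df\|,\ \sup\|D^2f\|\big\},
$$

where derivatives carry operator norms. A *map over* a $d$-dimensional subspace $T$ is a $C^2$ map $\psi:T\to T^\perp$. Its graph is $\operatorname{gr}\psi=\{u+\psi(u):u\in T\}$.

**Local charts.** There are $C_0$ and $r_0$, with $C_0r_0\le1/2$, for which the following holds. If $\mathcal M$ has reach at least $1$, $p\in\mathcal M$, and $r\le r_0$, then some map $\varphi$ over $T_p\mathcal M$ satisfies

$$
\varphi(0)=0,\quad D\varphi(0)=0,\quad\|\varphi\|_r\le C_0,\quad \mathcal M\cap B(p,20r)=(p+\operatorname{gr}\varphi)\cap B(p,20r).\tag{4}
$$

This is [1, Claim 1], after multiplying the local graph function by a cutoff at scale $r$.

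**Packing.** By (4) and a volume comparison, every $r$-separated subset $Q$ of $\mathcal M\in\mathcal G(V,\tau)$ with $r\le\tau$ satisfies

$$
|Q|\le CV/r^d.\tag{5}
$$

If $r\le r_0\tau$, then each point of $Q$ has at most $C$ points of $Q$ within distance $10r$.

### 2.2 The finiteness principle for functions

Fix $r>0$ and a finite set $U\subset\mathbb R^d$. For $g:U\to\mathbb R$ and $W\subset U$, let $\|g\|_W$ be the infimum of $\|f\|_r$ over all $f\in C^2(\mathbb R^d)$ with $f=g$ on $W$.

**Theorem 2.2 ([9–12]).** *There is $C=C(d)$ such that:*

*(a) $\|g\|_U\le C\max\{\|g\|_W:W\subset U,\ |W|\le\kappa\}$ for all $g$.*

*(b) There is a linear operator $\mathcal E$ with $\mathcal Eg=g$ on $U$ and $\|\mathcal Eg\|_r\le C\|g\|_U$ for all $g$.*

The published statements concern $r=1$ and functions with Lipschitz gradient. Rescaling gives all $r$. Mollifying and correcting finitely many values gives $C^2$ interpolants.

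**Vector-valued data.** Suppose $g$ takes values in a Hilbert space, and every subset of at most $\kappa$ points has an interpolant of norm at most $K$. Put $f=\sum_{u\in U}g(u)\,\mathcal E\mathbf 1_u$. For each unit vector $v$, the function $\langle v,f\rangle=\mathcal E\langle v,g\rangle$ has norm at most $C^2K$. Hence $f$ interpolates $g$ and $\|f\|_r\le C^2K$.

## 3 Proposed algorithm

We use the consistency test.

> **Algorithm 1**
>
> 1. **Input:** $d$, $V$, $\tau$, and a sample size $n$.
> 2. Draw $x_1,\dots,x_n$ independently from $P$.
> 3. **Output:** accept $H_0$ if some $\mathcal M\in\mathcal G(V,\tau)$ contains all the $x_i$, and reject otherwise.

### 3.1 Algorithm description

The test accepts with probability one under $H_0$. The accuracy $\varepsilon$ enters only through $n$. Adding samples can only turn acceptance into rejection, so a constant error probability under $H_1$ drops to $\delta$ when $n$ is multiplied by $O(\log(1/\delta))$. We study only the number of samples, and not the cost of deciding Line 3.

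### 3.2 Algorithm intuition and innovations

**1) Contradictions appear before a fit does.** Fix $V$ and $\tau$. Fitting to accuracy $\varepsilon$ requires a sample in most of $N\asymp\varepsilon^{-d/4}$ cells. Suppose that a sample of this size contains about $N$ disjoint contradictions, each with $\kappa$ points. If every point is kept with probability $N^{-1/\kappa}$, one contradiction survives with constant probability. The surviving sample has size $N^{1-1/\kappa}\asymp\varepsilon^{-\alpha}$.

**2) A few data points replace the unknown tangent planes.** Sparse data need not determine a tangent plane, even approximately. We show that each neighborhood nevertheless contains at most $d\kappa+1$ data points such that *any* manifold of reach $\tau$ through them supplies a plane over which all the nearby data form a smooth graph. We can therefore enumerate data points instead of planes.

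**3) All scales are treated together.** Under $H_1$, the loss may come from a small mass far from the manifold or from a large mass close to it. The analysis uses one auxiliary sample for each distance scale. A contradiction may mix points from several scales, and a fractional matching accounts for this.

## 4 Analysis

We assume throughout that $\tau\le1$, $\nu\ge1$, and $\varepsilon\le1/2$.

**Theorem 4.1.** *There are $A_0$ and $C$, depending only on $d$, such that the following holds for every $A\ge A_0$. Algorithm 1 accepts almost surely under $H_0$. It rejects with probability at least $2/3$ under $H_1$ whenever*

$$
n\ge C\left[\frac\nu\varepsilon\log^2\frac\nu\varepsilon+\nu\Big(\frac{\tau^2}\varepsilon\Big)^\alpha\log^{1/\kappa}\frac\nu\varepsilon\right].\tag{6}
$$

**Theorem 4.2.** *Let $\mathcal H$ be infinite-dimensional and let $A\ge1$. There is $c>0$, depending only on $d$ and $A$, such that the following holds if $\tau\le c$, $\nu\ge1/c$, and $\varepsilon\le c\tau^2$. Every randomized test for (1) that uses $n$ samples and errs with probability at most $1/3$ under each hypothesis satisfies*

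$$
n\ge c\left[\frac1\varepsilon+\nu^{1-1/\kappa}\Big(\frac{\tau^2}\varepsilon\Big)^\alpha\right].\tag{7}
$$

*The bound $n\ge c(\tau^2/\varepsilon)^\alpha$ holds already in $\mathcal H=\mathbb R^{d+1}$.*

For $d\le4$ we have $\alpha<1$, and the sample complexity for fixed $V,\tau$ in this range is $\widetilde\Theta(1/\varepsilon)$. For $d\ge5$ we have $\alpha>1$, and the second terms dominate as $\varepsilon\to0$. These terms differ only by the factor $(\nu\log(\nu/\varepsilon))^{1/\kappa}$, where $1/\kappa\le1/48$.

**Theoretical contributions.** For problem (1), the exponent $d/2+2$ of [1] is replaced by the optimal exponent $\max\{1,\alpha\}$. For example, at $d=5$ it falls from $9/2$ to $235/192$. Fitting has exponent at least $d/4$ even under $H_0$ (Remark A.10), so no test that first fits an accurate manifold is optimal when $d\ge5$. The null manifolds in the proof of Theorem 4.2 lie in the unit ball, so (7) also applies to the noise-tolerant problem of [1], after rescaling the parameters by constants.

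## 5 Conclusions and limitations

We have determined the exponent of the sample complexity of testing whether an arbitrary distribution is supported on a manifold of bounded volume and reach. The exponent does not depend on the ambient dimension, and the consistency test attains it. For $d\ge5$ it is set by the finiteness number of Whitney's extension problem.

**Limitations.** The upper bound uses the exactness of $H_0$ and does not cover the noisy null hypothesis of [1]. We give no efficient implementation of Algorithm 1. The dependence on $\nu$ and the logarithmic factors in (6) and (7) do not match exactly. Finally, we do not determine the sample complexity for slack below $A_0$.

## A Appendix

### A.1 Notations

Balls $B(p,r)$ are closed, and $\pi_T$ is the orthogonal projection onto $T$. A set is *$r$-separated* if its pairwise distances exceed $r$. In a hypergraph, a set of vertices is *independent* if it contains no edge, and it is a *cover* if it meets every edge.

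Every compact subset $\Lambda$ of a $d$-dimensional space has a *spanner*: at most $d$ elements of $\Lambda$ whose linear combinations with coefficients in $[-1,1]$ include all of $\Lambda$. This is the standard consequence of Cramer's rule for a basis of $\operatorname{span}\Lambda$ of maximal volume chosen from $\Lambda$.

We fix a smooth radial cutoff $\zeta$ that equals $1$ on $B(0,2)$ and vanishes outside $B(0,3)$. The product rule gives $\|\zeta(\cdot/r)f\|_r\le C\|f\|_r$. With Taylor's theorem it also gives an absolute constant $K_0\ge1$ such that

$$
\|f(0)\|\le r^2,\quad\|Df(0)\|\le r,\quad\sup\|D^2f\|\le1\quad\Longrightarrow\quad\|\zeta(\cdot/r)f\|_r\le K_0.\tag{8}
$$

The acceptance set of Algorithm 1 is analytic, and hence universally measurable. Indeed, there are countably many compact manifolds up to diffeomorphism, and the $C^2$ maps from each into $\mathcal H$ form a separable Banach space.

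### A.2 Preliminary lemmas

We begin with three properties of maps close to the identity.

**Lemma A.1.** *Let $h$ take values in $\mathcal H$, with $\|h\|_r\le K$ and $Kr\le1/2$.*

*(a) If $h$ is defined on $\mathcal H$ or on a subspace, then $\|f\circ(\mathrm{id}+h)\|_r\le3\|f\|_r$ for every $f$ defined on $\mathcal H$.*

*(b) If $h$ is defined on a $d$-dimensional subspace $T$, then $(\mathrm{id}+h)(T)=\operatorname{gr}\psi$ for a map $\psi$ over $T$ with $\|\psi\|_r\le8K$.*

*(c) If $h$ is defined on $\mathcal H$ and $\mathcal M$ has reach at least $1$, then $(\mathrm{id}+h)(\mathcal M)$ is a manifold of reach at least $1/(6+4K)$ and volume at most $2^d\operatorname{vol}\mathcal M$.*

*Proof.* Part (a) is the chain rule.

For (b), the map $a=\mathrm{id}+\pi_Th$ satisfies $\|Da-I\|\le1/2$. It is therefore a diffeomorphism of $T$ with $\|D(a^{-1})\|\le2$ and $\|D^2(a^{-1})\|\le8K$. Take $\psi=\pi_{T^\perp}h\circ a^{-1}$.

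For (c), the map $\Phi=\mathrm{id}+h$ is a diffeomorphism that changes distances by factors in $[1/2,3/2]$. This gives the volume bound. For $x,y\in\mathcal M$, Taylor's theorem and (3) give

$$
\operatorname{dist}\big(\Phi(y)-\Phi(x),D\Phi(x)T_x\mathcal M\big)\le\Big(\frac34+\frac K2\Big)\|y-x\|^2\le(3+2K)\|\Phi(y)-\Phi(x)\|^2.\qquad\square
$$

The next lemma glues local interpolants into one manifold.

**Lemma A.2.** *For each $K\ge1$ there are $r_K>0$ and $A_K\ge1$, depending only on $d$ and $K$, with the following property. Let $r\le r_K$, let $\mathcal M_0$ have reach at least $1$, and let $Q\subset\mathcal M_0$ be $r$-separated. Let $E\subset\bigcup_{p\in Q}B(p,r)$. Suppose that for each $p\in Q$ there is a map $\psi_p$ over $T_p\mathcal M_0$ with*

$$
\|\psi_p\|_r\le K,\qquad E\cap B(p,3r)\subset p+\operatorname{gr}\psi_p.
$$

*Then $E$ lies on a manifold of reach at least $1/A_K$ and volume at most $2^d\operatorname{vol}\mathcal M_0$, which is within distance $r$ of $\mathcal M_0$.*

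*Proof.* By the local packing bound and greedy coloring, split $Q$ into $L\le C$ classes $Q_1,\dots,Q_L$, each $10r$-separated. We construct maps $\Phi_l=\mathrm{id}+h_l$ with $\|h_l\|_r\le K^{(l)}$ such that $\mathcal M_l=\Phi_l(\mathcal M_0)$ contains $E\cap B(p,r)$ for all $p\in Q_1\cup\dots\cup Q_l$. Start with $h_0=0$.

All the norm bounds below depend only on $d,K,l$, and not on $r$. We may thus choose $r_K\le r_0$ so that each of them is at most $1/(2r_K)$.

Let $p\in Q_l$, and let $\varphi$ be the chart (4) of $\mathcal M_0$ at $p$. By Lemma A.1(a,b),

$$
\Phi_{l-1}(p+\operatorname{gr}\varphi)=p+\operatorname{gr}\varphi_p,\qquad\|\varphi_p\|_r\le8(C_0+3K^{(l-1)}),
$$

for a map $\varphi_p$ over $T_p\mathcal M_0$. The bijection $\Phi_{l-1}$ moves points by at most $r$, so this graph coincides with $\mathcal M_{l-1}$ inside $B(p,3r)$. Define

$$
g(x)=\sum_{p\in Q_l}\zeta\Big(\frac{x-p}r\Big)(\psi_p-\varphi_p)\big(\pi_{T_p\mathcal M_0}(x-p)\big),\qquad\Phi_l=(\mathrm{id}+g)\circ\Phi_{l-1}.
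$$

The summands have disjoint supports. Hence $\|g\|_r\le C(K+K^{(l-1)})$, and Lemma A.1(a) gives $\|h_l\|_r\le K^{(l-1)}+3\|g\|_r$.

If $x\in E\cap\mathcal M_{l-1}$ lies in $B(p,3r)$, then both graphs at $p$ pass through $x$. So $g$ vanishes on $E\cap\mathcal M_{l-1}$, and these points remain on $\mathcal M_l$.

Finally, let $x=p+u+\psi_p(u)\in E\cap B(p,r)$ with $p\in Q_l$. The point $y=p+u+\varphi_p(u)$ belongs to $\mathcal M_{l-1}\cap B(p,2r)$, and $y+g(y)=x$. Thus $x\in\mathcal M_l$. Lemma A.1(c), applied to $h_L$, completes the proof. $\square$

We now show that a bounded number of data points can stand in for a tangent plane.

**Lemma A.3.** *There are $K_1\ge1$ and $r_1>0$, depending only on $d$, such that the following holds for $r\le r_1$. Let $\mathcal M$ have reach at least $1$, and let $E\subset\mathcal M\cap B(p,3r)$ be finite with $p\in E$. Then there is $F\subset E$, with $p\in F$ and $|F|\le d\kappa+1$, that has this property: for every manifold $\mathcal M'\supset F$ of reach at least $1$, some map $\psi$ over $T_p\mathcal M'$ satisfies $\|\psi\|_r\le K_1$ and $E\subset p+\operatorname{gr}\psi$.*

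*Proof.* Translate so that $p=0$. Let $T=T_p\mathcal M$, let $\varphi$ be the chart (4), and write $E=\{u+\varphi(u):u\in U\}$ with $U\subset T$.

For $W\subset U$, consider the seminorm $\sigma_W(\xi)=\|\langle\xi,\cdot\rangle\|_W$ on $T$. It has the form $\sigma_W(\xi)=\max_{\lambda\in\Lambda_W}\langle\lambda,\xi\rangle$ for a compact symmetric set $\Lambda_W\subset T$. Take a spanner of $\bigcup_{|W|\le\kappa}\Lambda_W$. For each of its elements choose a set $W$ that it comes from, and let $U_0$ be the union of these sets. Then $|U_0|\le d\kappa$, and Theorem 2.2(a) gives

$$
\sigma_U\le C\max_{|W|\le\kappa}\sigma_W\le Cd\,\sigma_{U_0}.\tag{9}
$$

Set $F=\{0\}\cup\{u+\varphi(u):u\in U_0\}$.

Let $\mathcal M'\supset F$ have tangent space $T'$ and chart $\varphi'$ at $0$. For a unit vector $v\perp T'$ and $u\in U_0$, the point $u+\varphi(u)$ lies on $\operatorname{gr}\varphi'$. Therefore

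$$
\langle\pi_Tv,u\rangle=\big\langle v,\ \varphi'\big(\pi_{T'}(u+\varphi(u))\big)-\varphi(u)\big\rangle.
$$

By Lemma A.1(a), the right side has norm at most $4C_0$ as a function of $u\in T$. Hence $\sigma_{U_0}(\pi_Tv)\le4C_0$, and (9) yields

$$
\sigma_U(\pi_Tv)\le C\qquad\text{for all unit }v\perp T'.\tag{10}
$$

By the singular value decomposition, choose orthonormal bases $(e_i)$ of $T$ and $(e_i')$ of $T'$ with $\langle e_i,e_j'\rangle=\delta_{ij}\cos\vartheta_i$ and $\vartheta_i\in[0,\pi/2]$. If $\vartheta_i>0$, then $v_i=(e_i-\cos\vartheta_i\,e_i')/\sin\vartheta_i$ is a unit vector orthogonal to $T'$, and $\pi_Tv_i=\sin\vartheta_i\,e_i$. By (10), there is $f_i:T\to\mathbb R$ with $\|f_i\|_r\le C$ and $f_i(u)=\sin\vartheta_i\langle e_i,u\rangle$ on $U$.

Let $O:T\to T'$ be the isometry with $Oe_i=e_i'$. For every $u\in U$,

$$
u+\varphi(u)=Ou+h(u),\qquad\text{where }\ h=\varphi+\sum_{\vartheta_i>0}\frac{e_i-e_i'}{\sin\vartheta_i}f_i.
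$$

Since $\|e_i-e_i'\|\le\sqrt2\sin\vartheta_i$, we have $\|h\|_r\le C$. For $r_1$ small enough, Lemma A.1(b) applies to $h\circ O^{-1}$ and gives $\psi$. $\square$

The following lemma shows that a manifold through most of a sample is close to most of the distribution.

**Lemma A.4.** *Let $A\ge1$. There is $C_1=C_1(d,A)\ge2$ with the following property. Let $j\ge0$, $N\ge\nu2^{jd}$, and $\theta\in(0,1]$. Draw $m=\lceil C_1N\theta^{-1}\log(e/\theta)\rceil$ samples from $P$. With probability at least $1-e^{-N}$, every $\mathcal M\in\mathcal G(AV,\tau/A)$ that contains all but at most $N$ of the samples satisfies*

$$
P\big(\operatorname{dist}(x,\mathcal M)>\tau4^{-j}\big)\le\theta.
$$

*Proof.* In this proof, constants may depend on $A$. Put $\tau'=\tau/A$ and $\delta=c_1\tau'2^{-j}$, with $c_1$ small. For a finite set $D$, let $Z(D)$ consist of all points within distance $(d+1)\delta^2/(2\tau')$ of some point

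$$
z=y_0+\sum_{l=1}^dt_l(y_l-y_0),\qquad y_0,\dots,y_d\in D,\quad\|y_l-y_0\|\le\delta,\quad|t_l|\le1,
$$

where repetitions are allowed. For every $\mathcal M\in\mathcal G(AV,\tau')$, this construction has two properties.

First, if $D\subset\mathcal M$, then $Z(D)$ lies within distance $\tau4^{-j}$ of $\mathcal M$. Indeed, the component of $z-y_0$ tangent at $y_0$ has norm at most $d\delta$. By (3), its normal component has norm at most $d\delta^2/(2\tau')$. The chart at $y_0$ then gives $\operatorname{dist}(z,\mathcal M)\le C\delta^2/\tau'$, which suffices for small $c_1$.

Second, every finite $E\subset\mathcal M$ has a subset $D$ with $|D|\le C_2N$ and $E\subset Z(D)$, where $C_2\ge1$. To see this, take a maximal $\delta$-separated subset of $E$, which has at most $C\nu2^{jd}$ points by (5). For each of its points $y_0$, add at most $d$ points $y_l\in E\cap B(y_0,\delta)$ such that the tangent components of the $y_l-y_0$ form a spanner of

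$$
\{\pi_{T_{y_0}\mathcal M}(y-y_0):y\in E\cap B(y_0,\delta)\}.
$$

Each such $y$ has the same tangent component as some $z$ above. By (3), $\|y-z\|\le(d+1)\delta^2/(2\tau')$.

Thus, if the conclusion fails, there are two sets of at most $C_2N$ sample indices with the following property. The first set defines a $D$ with $P(Z(D))<1-\theta$, and all samples outside both sets fall in $Z(D)$. For fixed index sets, independence bounds the probability of this by $(1-\theta)^{m-2C_2N}\le e^{-\theta m/2}$. There are at most $(em/N)^{2C_2N}$ pairs of index sets. For large $C_1$, the product of these two bounds is at most $e^{-N}$. $\square$

The last preliminary lemma controls subsampling.

**Lemma A.5.** *Consider a finite hypergraph with nonempty edges of size at most $\kappa$ and vertex weights $w_i>0$. Suppose that every cover has weight greater than $1$. Let $R$ contain each vertex $i$ independently with probability $q_i$, where $q_i^\kappa\ge bw_i$ for some $b>0$. Then $R$ contains no edge with probability at most $e^{-b/\kappa^2}$.*

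*Proof.* If $z$ is a fractional cover, then $\{i:z_i\ge1/\kappa\}$ is a cover. So every fractional cover has weight at least $1/\kappa$. By linear programming duality, there are edge weights $y_W\ge0$ with

$$
\mu:=\sum_Wy_W\ge\frac1\kappa,\qquad\sum_{W\ni i}y_W\le w_i\ \text{ for all }i.
$$

Put $q_W=\prod_{i\in W}q_i$ and $X=\sum_Wy_W\mathbf 1\{W\subset R\}/q_W$. Let $X_W$ be the part of this sum that comes from edges meeting $W$. Then

$$
\mathbb E[X_W\mid W\subset R]=\sum_{W'\cap W\ne\emptyset}\frac{y_{W'}}{q_{W\cap W'}}\le\sum_{i\in W}q_i^{-\kappa}\sum_{W'\ni i}y_{W'}\le\frac\kappa b.
$$

Let $\Psi(s)=\mathbb Ee^{-sX}$. Both $X_W$ and $X-X_W$ increase with $R$, and the latter does not depend on $R\cap W$. Harris's inequality and Jensen's inequality give

$$
-\Psi'(s)=\sum_Wy_W\,\mathbb E[e^{-sX}\mid W\subset R]\ge\sum_Wy_W\,\mathbb E[e^{-sX_W}\mid W\subset R]\,\Psi(s)\ge\mu e^{-s\kappa/b}\Psi(s).
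$$

Integrating over $s\in[0,\infty)$ yields $\Pr(X=0)\le e^{-\mu b/\kappa}\le e^{-b/\kappa^2}$. $\square$

### A.3 Proof of Theorem 4.1

We may assume that $\mathcal G(V,\tau)$ is nonempty. We first prove the finiteness principle for manifolds.

**Proposition A.6.** *There are $A_0$ and $C$, depending only on $d$, with the following property. For every finite list $(x_i)_{i\in I}$ in $\mathcal H$, there is a family of at most $(|I|+1)^{C\nu}$ hypergraphs on $I$, with nonempty edges of size at most $\kappa$, such that:*

*(a) For every $\mathcal M\in\mathcal G(V,\tau)$, the set $\{i:x_i\in\mathcal M\}$ is independent in some member of the family.*

*(b) If $I'$ is independent in some member, then $\{x_i:i\in I'\}$ lies on a manifold in $\mathcal G(A_0V,\tau/A_0)$.*

*Proof.* Rescale so that $\tau=1$ and $V=\nu$. Let $K=C^2K_1$, with $C\ge1$ from Theorem 2.2, and fix $r=\min\{r_1,r_K\}$. These numbers depend only on $d$.

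Consider pairs $Q\subset F$ of sets of listed points such that $Q$ is $r$-separated, $|F|\le(d\kappa+1)|Q|$, and $F$ lies on a manifold in $\mathcal G(\nu,1)$. By (5), there are at most $(|I|+1)^{C\nu}$ such pairs. For each pair, fix one such manifold $\mathcal M_0\supset F$, and form a hypergraph with two kinds of edges:

- singletons $\{i\}$ with $x_i\notin\bigcup_{p\in Q}B(p,r)$;
- for each $p\in Q$, sets of at most $\kappa$ indices whose points lie in $B(p,3r)$ but are not contained in $p+\operatorname{gr}\psi$ for any map $\psi$ over $T_p\mathcal M_0$ with $\|\psi\|_r\le K_1$.

For (a), let $E$ be the set of listed points on $\mathcal M$, and let $Q$ be a maximal $r$-separated subset of $E$. Apply Lemma A.3 to $E\cap B(p,3r)$ for each $p\in Q$, and let $F$ be the union of the resulting sets. This pair is admissible because $F\subset\mathcal M$. Maximality excludes edges of the first kind within $E$, and Lemma A.3 excludes those of the second.

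For (b), let $E=\{x_i:i\in I'\}$. Then $E\subset\bigcup_{p\in Q}B(p,r)$. For each $p\in Q$, any $\kappa$ or fewer points of $E\cap B(p,3r)$ lie on a graph over $T_p\mathcal M_0$ of norm at most $K_1$. In particular, distinct points have distinct projections. By the vector-valued form of Theorem 2.2, all of $E\cap B(p,3r)$ lies on one graph of norm at most $K$. Lemma A.2 gives the claim with $A_0=\max\{A_K,2^d\}$. $\square$

Now assume $H_1$ with $A\ge A_0$. We construct a large auxiliary sample, and then show that a small random part of it is already inconsistent.

**The auxiliary sample.** Let $s_j=\tau4^{-j}$, and let $J\ge0$ be the least integer with $s_J^2\le\varepsilon/2$. Put

$$
\theta_0=\frac\varepsilon{16},\qquad\theta_j=\frac{\varepsilon}{16s_{j-1}^2}\Big(\frac1{j^2}+\frac1{(J+1-j)^2}\Big)\quad(1\le j\le J).
$$

All $\theta_j$ are at most $1$, and $\sum_{j\ge1}s_{j-1}^2\theta_j\le\varepsilon/4$. For $1\le j\le J$, we also have

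$$
\theta_j^{-1}\le C\min\big\{16^{-j}j^2/\varepsilon,\ \ 16^{J-j}(J+1-j)^2\big\}.\tag{11}
$$

Set $b=C_3\nu\log(\nu/\varepsilon)$ and $N_j=b+\nu2^{jd}$. The constant $C_3$ is chosen below, and is large enough that $b\ge\max\{\nu,3\}$. For $j=0,\dots,J$, draw an independent sample of size

$$
m_j=\lceil C_1N_j\theta_j^{-1}\log(e/\theta_j)\rceil,
$$

with $C_1=C_1(d,A_0)$. Let $I_j$ index this sample, and let $I$ be the disjoint union of the $I_j$.

The conclusion of Lemma A.4 holds at all levels except with probability $\sum_je^{-N_j}\le e^{-b}\le1/10$. Fix a sample for which it holds. Since $|I|\le Cb\,\varepsilon^{-C}$, we can choose $C_3$ so that Proposition A.6 produces at most $e^{b/\kappa^2}/10$ hypergraphs.

**Every cover is heavy.** Give each $i\in I_j$ the weight $w_i=1/N_j$. Suppose that one of the hypergraphs has a cover of weight at most $1$. This cover contains at most $N_j$ indices from each $I_j$, and its complement is independent. By Proposition A.6(b), the remaining points lie on some $\mathcal M\in\mathcal G(A_0V,\tau/A_0)$.

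Since $m_0>N_0$, this manifold meets the unit ball, so $\operatorname{dist}(x,\mathcal M)\le2$ on the support of $P$. Lemma A.4 gives $P(\operatorname{dist}(x,\mathcal M)>s_j)\le\theta_j$ for every $j$. Hence

$$
\mathcal L(\mathcal M,P)\le s_J^2+\sum_{j=1}^Js_{j-1}^2\theta_j+4\theta_0\le\varepsilon,
$$

which contradicts $H_1$. So every cover of every hypergraph has weight greater than $1$.

**Subsampling.** Let $R$ contain each $i\in I_j$ independently with probability $q_j=(b/N_j)^{1/\kappa}$. If the points indexed by $R$ lie on a manifold in $\mathcal G(V,\tau)$, then $R$ contains no edge of some hypergraph, by Proposition A.6(a). By Lemma A.5 and a union bound, this has probability at most $1/10$. Including the exceptional auxiliary samples, Algorithm 1 accepts $(x_i)_{i\in R}$ with probability at most $1/5$.

Let $a(n)$ be the acceptance probability with $n$ independent samples. It is nonincreasing in $n$. The index set $R$ is drawn independently of the points, so we have shown that $\mathbb E\,a(|R|)\le1/5$. If $n\ge10\,\mathbb E|R|$, Markov's inequality gives $\frac9{10}a(n)\le\frac15$, and thus $a(n)<1/3$.

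**The size of the subsample.** We have $q_jN_j=b^{1/\kappa}N_j^{1-1/\kappa}\le b+b^{1/\kappa}\nu^{1-1/\kappa}16^{j\alpha}$. Therefore

$$
\mathbb E|R|\le C\sum_{j=0}^J\big(b+b^{1/\kappa}\nu^{1-1/\kappa}16^{j\alpha}\big)\,\theta_j^{-1}\log(e/\theta_j).
$$

Recall that $\nu\le b$. By the first bound in (11), the level $j=0$ and all the terms with coefficient $b$ contribute at most $Cb\,\varepsilon^{-1}\log(1/\varepsilon)$. If $d\le4$, then $\alpha<1$, and the same bound holds for the remaining terms. If $d\ge5$ and $J\ge1$, then $\alpha>1$, and the second bound in (11) gives

$$
\sum_{j=1}^J16^{j\alpha}\theta_j^{-1}\log(e/\theta_j)\le C16^{J\alpha}\sum_{l\ge0}16^{-l(\alpha-1)}(l+1)^3\le C\Big(\frac{\tau^2}\varepsilon\Big)^\alpha.
$$

The last step uses $16^J<32\tau^2/\varepsilon$. Substituting the value of $b$ proves (6). $\square$

### A.4 Proof of Theorem 4.2

We construct $\kappa$ points that no manifold of large reach can approximate, although every proper subset is easy to interpolate.

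For a finite set $X\subset\mathbb R^d$, a function $g:X\to\mathbb R$, and $W\subset X$, define

$$
[g]_W=\inf\{\sup\|D^2h\|:h\in C^2(\mathbb R^d),\ h=g\text{ on }W\}.
$$

This is a seminorm, and $[g]_X\le C_X\max|g|$ for a constant $C_X$. For $0<\lambda\le1$, put

$$
Y_\lambda=\{(\lambda u,\lambda^2g(u)):u\in X\}\subset\mathbb R^{d+1}.
$$

**Lemma A.7.** *Suppose that $X$ affinely spans $\mathbb R^d$. There is $C'=C'(X,g)$ with the following property. If $f\in C^2(\mathbb R^{d+1})$ satisfies $\|D^2f\|\le\beta$, and $|f|\le\eta\lambda^2$ on $Y_\lambda$, then*

$$
|\partial_{d+1}f(0)|\,[g]_X\le\beta+C'(\eta+\beta\lambda),\qquad\|\nabla_uf(0)\|\le C'\lambda\big(\eta+\beta+|\partial_{d+1}f(0)|\big).
$$

*Here $\nabla_u$ is the gradient in the first $d$ coordinates.*

*Proof.* For $u\in X$,

$$
f(\lambda u,\lambda^2g(u))=f(\lambda u,0)+\lambda^2g(u)\,\partial_{d+1}f(0)+O(\beta\lambda^3).
$$

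So the function $h(u)=-\lambda^{-2}f(\lambda u,0)$ differs from $\partial_{d+1}f(0)\,g$ on $X$ by $O(\eta+\beta\lambda)$. Since $\|D^2h\|\le\beta$, the first inequality follows from the triangle inequality for $[\cdot]_X$.

Taylor's theorem also gives, for $u\in X$,

$$
f(0)+\lambda\langle\nabla_uf(0),u\rangle=O\big(\lambda^2(\eta+\beta+|\partial_{d+1}f(0)|)\big).
$$

Because $X$ affinely spans $\mathbb R^d$, this implies the second inequality. $\square$

**Lemma A.8.** *For every $d\ge1$ and $B>0$, there are a set $X$ of $3\cdot2^{d-1}$ points that affinely spans $\mathbb R^d$ and a function $g:X\to\mathbb R$ such that $[g]_X\ge B$ and $[g]_W<1$ for all $W\subsetneq X$.*

*Proof.* For $d=1$, take $X=\{0,1,2\}$ with values $0,0,B$.

Suppose that $(X,g)$ has been constructed in dimension $d$ with parameter $B$. Let $\rho=1/B$, and take $\lambda$ sufficiently small. In $\mathbb R^{d+1}$, define

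$$
X'=Y_\lambda\cup(\rho e_1+Y_\lambda),\qquad g'(x)=\begin{cases}0,&x\in Y_\lambda,\\ x_{d+1},&x\in\rho e_1+Y_\lambda.\end{cases}
$$

The two copies are disjoint, so $|X'|=2|X|$. Since $X$ affinely spans $\mathbb R^d$ and $g$ is not affine, $Y_\lambda$ affinely spans $\mathbb R^{d+1}$.

Let $f$ interpolate $g'$ with $\|D^2f\|\le\beta$. Apply Lemma A.7 with $\eta=0$ to $f$ and to $x\mapsto f(x+\rho e_1)-x_{d+1}$. For $C'\lambda\le1$, this gives

$$
|\partial_{d+1}f(0)|\le2\beta/B,\qquad|\partial_{d+1}f(\rho e_1)-1|\le2\beta/B.
$$

The two derivatives differ by at most $\beta\rho$. Hence $1\le5\beta/B$, and $[g']_{X'}\ge B/5$.

For $W\subsetneq X$, let $h_W$ interpolate $g$ on $W$ with $\|D^2h_W\|\le1$. For $x=(u,t)$, put

$$
f_W(x)=\zeta(10x/\rho)\,\lambda^2h_W(u/\lambda).
$$

For small $\lambda$, (8) with $r=\rho/10$ gives $\|D^2f_W\|\le K_0$. Moreover, $f_W(x)=x_{d+1}$ on the part of $Y_\lambda$ corresponding to $W$, and $f_W=0$ on $Y_\lambda\pm\rho e_1$.

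If a point of the first copy is deleted, then $x_{d+1}-f_W(x)$ interpolates the remaining data for the appropriate $W$. If a point of the second copy is deleted, then $f_W(x-\rho e_1)$ does. So $g'/(2K_0)$ has the required properties with parameter $B/(10K_0)$. Since $B$ was arbitrary, the induction is complete. $\square$

**Lemma A.9.** *Let $a\ge1$, and take $(X,g)$ from Lemma A.8 with $B=6C_0a$. Embed $\mathbb R^{d+1}$ isometrically in $\mathcal H$. There are $\eta,\lambda_0>0$, depending only on $d$ and $a$, such that for $\lambda\le\lambda_0$ every manifold $\mathcal M$ of reach at least $1/a$ satisfies*

$$
\max_{y\in Y_\lambda}\operatorname{dist}(y,\mathcal M)\ge\eta\lambda^2.
$$

*Proof.* Put $\beta=C_0a$, and choose $\eta\le1$ with $2C'\eta\le\beta$. Suppose that the conclusion fails. Then some $p\in\mathcal M$ has $\|p\|=O(\lambda)$. Let $T=T_p\mathcal M$. By (4) and rescaling, $\mathcal M$ agrees with $p+\operatorname{gr}\varphi$ in $B(p,r_0/a)$, where $D\varphi(0)=0$, $\|D\varphi\|\le1/2$, and $\|D^2\varphi\|\le\beta$.

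Since $\dim T=d$, there is a unit vector $v\in\mathbb R^{d+1}$ orthogonal to $T$. Define

$$
f(x)=\big\langle v,\ x-p-\varphi(\pi_T(x-p))\big\rangle.
$$

This function is $2$-Lipschitz and vanishes on $\mathcal M\cap B(p,r_0/a)$. It satisfies $\nabla f(p)=v$ and $\|D^2f\|\le\beta$. For small $\lambda$, it follows that $|f|\le2\eta\lambda^2$ on $Y_\lambda$.

Apply Lemma A.7 to the restriction of $f$ to $\mathbb R^{d+1}$. It gives $|\partial_{d+1}f(0)|\le3\beta/B=1/2$ and $\|\nabla_uf(0)\|=O(\lambda)$. On the other hand, $\langle\nabla f(0),v\rangle\ge1-\beta\|p\|=1-O(\lambda)$. This is a contradiction for small $\lambda$. $\square$

We now prove the theorem. From here on, constants may depend on $d$ and $A$.

**Placing the configurations.** Let $A_*=A_{K_0}$ be the constant from Lemma A.2, and put $\ell=A_*\tau$. We may assume $\ell\le1/8$. Let $\mathcal M_0$ be a union of round $d$-spheres of radius $\ell$, centered at $e_1/2,e_2/2,\dots$ for orthonormal vectors $e_i$. Use as many spheres as a total volume of $V/2^d$ permits. This number is at least $c\nu$, and it is positive for large $\nu$. Distinct spheres are more than $2\ell$ apart, so $\mathcal M_0$ has reach at least $\ell$ by (3).

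We measure lengths in units of $\ell$ for the rest of this step. Apply Lemma A.9 with $a=AA_*$. For each $W\subsetneq X$, fix an interpolant $h_W$ with $\|D^2h_W\|\le1$. Let $\Gamma\ge1$ bound all the values $|h_W(0)|$, $\|\nabla h_W(0)\|$, and $\|u\|+|g(u)|$ for $u\in X$. Put $r=\Gamma\lambda$, with $\lambda$ chosen below.

Take a $5r$-separated set $\{p_0,\dots,p_N\}\subset\mathcal M_0$ with $N\ge c\nu\lambda^{-d}$. At each $p_j$ with $j\ge1$, place an isometric copy $Y^j$ of $Y_\lambda$. Its origin is $p_j$, its first $d$ axes span $T_{p_j}\mathcal M_0$, and its last axis is the outer normal of the sphere. Then $Y^j\subset B(p_j,r)$.

Every proper subset of $Y^j$ lies on the graph of a function $\zeta(u/r)\lambda^2h_W(u/\lambda)$, which has norm at most $K_0$ by (8). Returning to the original units, Lemmas A.2 and A.9 give two facts for small $\lambda$:

1. If $Z_j\subsetneq Y^j$ for every $j$, then $\{p_0\}\cup\bigcup_jZ_j$ lies on a manifold in $\mathcal G(V,\tau)$ inside the unit ball.
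2. Every manifold in $\mathcal G(AV,\tau/A)$ is at distance at least $\eta\lambda^2\ell$ from some point of each $Y^j$.

Choose $\lambda$ by

$$
2^{-\kappa}\kappa^{-1}(\eta\lambda^2\ell)^2=2\varepsilon.\tag{12}
$$

Then $N\ge c\nu(\tau^2/\varepsilon)^{d/4}$. The assumption $\varepsilon\le c\tau^2$ makes $\lambda$ as small, and $N$ as large, as we require.

**Two priors.** Given subsets $Z_j\subset Y^j$, define $P_Z$ as follows. Draw a label $y$ uniformly from the $\kappa N$ points of $\bigcup_jY^j$. Output $y$ if $y\in\bigcup_jZ_j$, and output $p_0$ otherwise.

We use the standard parity construction. Under prior $0$, each $Z_j$ is uniform among the subsets for which $|Y^j\setminus Z_j|$ is odd. Under prior $1$, it is uniform among those for which this number is even. The choices are independent over $j$.

Under prior $0$, every $Z_j$ is a proper subset, so $H_0$ holds by fact 1. Under prior $1$, we have $Z_j=Y^j$ with probability $2^{1-\kappa}$. For large $N$, this occurs for at least $2^{-\kappa}N$ indices with probability at least $9/10$. In that event $H_1$ holds, by fact 2 and (12). A valid test therefore has acceptance probabilities under the two priors that differ by at least $\frac23-\frac13-\frac1{10}>\frac15$.

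Under either prior, any $\kappa-1$ membership indicators in $Y^j$ are independent fair bits. Conditionally on the $n$ labels, the two laws of the sample are thus identical unless all $\kappa$ points of some $Y^j$ occur as labels. A union bound on this event gives

$$
\frac15\le N\Big(\frac n{\kappa N}\Big)^\kappa.
$$

Hence $n\ge cN^{1-1/\kappa}$, which is the second term of (7). Using a single sphere gives the statement for $\mathbb R^{d+1}$.

**The term $1/\varepsilon$.** The point mass $\delta_0$ satisfies $H_0$. Let $P_1=(1-64\varepsilon)\delta_0+64\varepsilon\,U_L$, where $U_L$ is uniform on $L$ orthonormal vectors. By (5), every manifold in $\mathcal G(AV,\tau/A)$ has a $1/4$-net of at most $C\nu$ points. It therefore comes within $1/4$ of at most $C\nu$ of the vectors. For $L\ge2C\nu$, its loss under $P_1$ is at least $64\varepsilon/32>\varepsilon$, so $P_1$ satisfies $H_1$.

The laws of $n$ samples from $\delta_0$ and from $P_1$ are within total variation distance $64\varepsilon n$. Hence $n\ge1/(192\varepsilon)$, which completes the proof of (7). $\square$

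**Remark A.10 (Comparison with fitting).** The same configurations show that the known estimation exponent $d/4$ [3, 4] remains a lower bound for the loss $\mathcal L$. Let each $Z_j$ be $Y^j$ with one uniformly random point removed, independently over $j$. Then $H_0$ holds.

If $n\le N/2$, at least $N/2$ copies receive no label. Any output in $\mathcal G(AV,\tau/A)$ misses a point of each such copy by at least $\eta\lambda^2\ell$. Given the labels, the sample, and the output, these points belong to their sets $Z_j$ independently with probability $1-1/\kappa\ge2/3$. For large $N$, at least $N/4$ of them do so with probability at least $9/10$. By (12), the loss then exceeds $\varepsilon$. Fitting therefore needs $\Omega\big(\nu(\tau^2/\varepsilon)^{d/4}\big)$ samples, which is polynomially more than (6) when $d\ge5$ and $\varepsilon\to0$.
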